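\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A necessary and sufficient Hessian condition for\\ dimension-free generalization with bounded updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which norm bounds on the Hessian spectrum make every learning algorithm with bounded updates generalize, on convex or non-convex losses. Suppose the Hessians are bounded in a unitarily invariant norm, and let $\tau(k)$ be the largest sum of $k$ singular values that the norm permits. The generalization error vanishes uniformly in the dimension if and only if $\sum_k 1/(k\tau(k))=\infty$. A bounded trace is therefore not necessary: eigenvalues of size $1/k$ already suffice. The same criterion governs uniform convergence of gradients and, for convex losses, the success of all empirical risk minimizers. We also find the worst-case error for every norm, dimension $d$ and sample size $n$, up to a logarithm of the error itself, and up to constants for Schatten and Ky Fan norms. When $d=\Theta(n)$ and the eigenvalues decay like $k^{-\alpha}$ with $\alpha<1$, it is $\Theta(n^{-\alpha/2})$. The upper bound uses a surrogate process whose noise has geometrically decreasing rank.
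\end{abstract}

\section{Introduction}

A learning algorithm sees only the empirical risk and is judged by the population risk. The gap between the two is the generalization error. For overparameterized models, one wants conditions under which this gap can be bounded without reference to the number $d$ of parameters.

Information-theoretic bounds \citep{russo,xu} apply most easily to noisy algorithms. \citet{neu} brought them to SGD by analyzing a noisy surrogate, and \citet{fu} made the approach independent of the optimizer. They require only that the updates be bounded, add Gaussian noise to the last iterate, and pay for this noise through the trace of the Hessian. For $d=\Theta(n)$ their surrogate bound is trivial if all eigenvalues have constant size. It has order $n^{-1/3}$ in a ``benign'' case, in which the spectrum has a long tail and the trace stays bounded.

This raises the question of which spectra really are benign. The trace enters because the noise is isotropic, so it could be an artifact of the analysis. A bound on the Frobenius norm, or on the sum of many leading eigenvalues, might conceivably do as well.

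We answer the question for every unitarily invariant norm. Let $\tau(k)$ be the largest sum of $k$ singular values of a matrix of norm one. The quantity that decides generalization is
\[
\rho_n=\frac1{\tau(1)}+\frac1{\tau(2)}+\frac1{\tau(4)}+\dots+\frac1{\tau(2^{n-1})}.
\]
However the norm and the dimension vary with $n$, the worst-case error tends to zero exactly when $\rho_n\to\infty$. Our contributions are these.
\begin{itemize}
\item We prove a necessary and sufficient condition for dimension-free generalization (Theorem~\ref{thm:criterion}). It holds for some norms that allow an unbounded trace, and it fails for every Schatten norm with $p>1$.
\item We give upper and lower bounds on the worst-case error for all norms, $d$ and $n$ (Theorem~\ref{thm:main}). The upper bound needs no convexity, boundedness or sub-Gaussianity of the loss. The lower bound holds for convex losses.
\item We obtain the exact order of the error for power-law spectra $k^{-\alpha}$ with $\alpha<1$ (Proposition~\ref{prop:rates}), and show that normalized gradient descent can attain the lower bound (Proposition~\ref{prop:ngd}).
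\end{itemize}

\section{Related works}

Earlier results are based either on the function class or on the algorithm. In the first group, \citet{sssss} showed that uniform convergence can fail for convex losses on a high-dimensional ball. \citet{feldman} proved that it needs order $d/\epsilon^2$ samples for Lipschitz losses, and order $d$ samples even for smooth ones. Our lower bound uses his data distribution, a random subset of a family of nearly orthogonal vectors. For gradients, \citet{mei} give bounds that depend on the dimension, and \citet{foster} remove this dependence for generalized linear and related models. In the second group, stability \citep{hardt} yields dimension-free bounds for particular update rules. Perturbation arguments \citep{neu,fu,zhang} lead to the trace of the Hessian. Of these, the bound of \citet{zhang} already has a leading term of order $\sqrt{\text{trace}/n}$. On the negative side, \citet{schliserman} show that a flat minimizer can overfit even on smooth convex problems. \textbf{To our knowledge, none of these works gives a dimension-free bound for general losses of unbounded Hessian trace, or identifies the spectral condition that is necessary.}

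\section{Preliminary}

We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for the closed unit ball of $\R^d$, and $[k]=\{1,\dots,k\}$. For $a,b\in\R^n$ put $\ip ab_n=\frac1n\sum_i a_ib_i$ and $\|a\|_n^2=\ip aa_n$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

The training set is $S_n=(z_1,\dots,z_n)\sim\mu^{\otimes n}$ and the loss is $f(w,z)$, with $w\in\R^d$. An algorithm starts from $W_0$, independent of the data, and sets $W_t=W_{t-1}+\eta_tu_t$ for $t\in[T]$. The risks and the generalization error are
\[
F_\mu(w)=\E_{Z\sim\mu}f(w,Z),\qquad F_{S_n}(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad \gen=\E\,[F_\mu(W_T)-F_{S_n}(W_T)].
\]

Let $\lambda_1(H)\ge\dots\ge\lambda_d(H)$ be the singular values of a symmetric matrix $H$, and set $\lambda_k(H)=0$ for $k>d$. A \emph{unitarily invariant norm} has the form $N(H)=\Phi(\lambda_1(H),\dots,\lambda_d(H))$, where the \emph{gauge} $\Phi$ is a norm invariant under permutations and sign changes. We normalize $\Phi(1,0,\dots,0)=1$. Such a norm is monotone in the singular values and lies between the operator norm and the trace norm \citep[Chapter IV]{bhatia}. Define
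\[
\tau(k)=\max\{\lambda_1(H)+\dots+\lambda_k(H):N(H)\le1\}.
\]
Averaging over permutations of the first $k$ coordinates shows that, for $k\le d$, an orthogonal projection of rank $k$ has norm $k/\tau(k)$. Also $\tau(1)=1$, $\tau(k)$ is nondecreasing, $\tau(k)/k$ is nonincreasing, and $\tau(k)=\tau(d)$ for $k\ge d$.

\section{Generalization bound}

We first show that losses with controlled Hessians are close to piecewise affine, with few pieces. We then derive the generalization bounds.

\subsection{Approximation bounds with the Hessian spectrum}

\begin{assumption}\label{as:hess}
Each $f(\cdot,z)$ belongs to $C^2(\R^d)$ and satisfies $N(\nabla^2f(w,z))\le\beta(z)$ for all $w\in\R^d$. Moreover $\E\beta(Z)^2\le\beta^2$, $\E\|\nabla f(W_0,Z)\|^2\le G^2$ and $\E|f(W_0,Z)|<\infty$.
\end{assumption}

\begin{definition}
For $m\ge1$ let $\rho_m=\sum_{j=0}^{m-1}1/\tau(2^j)$.
\end{definition}

Note that $\rho_1=1$, $\rho_m$ is increasing, $\rho_m/m$ is nonincreasing, and $\rho_m\ge m/\tau(d)$.

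\paragraph{Surrogate process} Gaussian noise of variance $\sigma^2$ on a $k$-dimensional subspace changes the loss by at most about $\sigma^2\tau(k)$ on average. To exploit this, we keep a list of candidate outputs and add noise only in their span. Each round moves the candidates toward each other, hides the move in the noise, and keeps a constant fraction of the list. The next round therefore has smaller rank and is cheaper. If the round of rank $k_j$ covers a fraction $\sigma_j$ of the distance, the total cost is $\sum_j\sigma_j^2\tau(k_j)$. Subject to $\sum_j\sigma_j=1$, its minimum is $(\sum_j1/\tau(k_j))^{-1}$. This leads to the following statement.

\begin{theorem}\label{thm:meet}
For $a\in[2\cdot64^m]$, let $w_a\in\Ball$ and let $\Psi_a\in C^2(\R^d)$ satisfy $N(\nabla^2\Psi_a)\le1$ everywhere. Then there are indices $a\ne b$ and a point $x\in\R^d$ with
\[
\Psi_a(x)\le\Psi_a(w_a)+C/\rho_m,\qquad \Psi_b(x)\le\Psi_b(w_b)+C/\rho_m .
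\]
\end{theorem}

Choosing $\Psi_a$ to measure the change in all the sample losses at once, we obtain an approximation theorem.

\begin{theorem}\label{thm:affine}
Let $F=(f_1,\dots,f_n)$, where $f_i\in C^2(\R^d)$, $N(\nabla^2f_i)\le\beta_i$ everywhere, $\beta_i>0$ and $\frac1n\sum_i\beta_i^2\le1$. For every $m\ge1$ there is a family $\mathcal A_m$ of at most $2^{14m}$ affine maps $\R^d\to\R^n$ such that each $w\in\Ball$ has an $A\in\mathcal A_m$ with
\[
\|F(w)-A(w)\|_n\le\frac C{\rho_m},\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla A_i\|^2\le\frac C{\rho_m}.
\]
\end{theorem}

\subsection{Generalization bounds for algorithms with bounded updates}

\begin{definition}[after \citealp{fu}]
An algorithm has \emph{bounded updates} with budget $B$ if $\|u_t\|\le L$ for all $t$ and $L\sum_t\eta_t\le B$. Given $N$, $d$ and $G,\beta,B>0$, let $\mathcal G_n$ be the supremum of $|\gen|$ over all such algorithms and all problems satisfying Assumption~\ref{as:hess}.
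\end{definition}

\begin{theorem}\label{thm:main}
Put
\[
\varepsilon_n=\max_{1\le m\le n}\frac{\sqrt{m/n}}{\rho_m},\qquad
\Gamma_n=\sum_{\ell=0}^{\lfloor\log_2n\rfloor}\frac{\sqrt{2^\ell/n}}{\rho_{2^\ell}}.
\]
For every unitarily invariant norm and all $d,n\ge1$,
\[
c\Big(\frac{GB}{\sqrt n}+\beta B^2\varepsilon_n\Big)\le\mathcal G_n\le C\Big(\frac{GB}{\sqrt n}+\beta B^2\Gamma_n\Big),
\qquad \Gamma_n\le C\varepsilon_n\log\frac2{\varepsilon_n}.
\]
The lower bound holds already for convex losses. The upper bound also holds for
\begin{equation}\label{eq:unif}
\E\sup_{\|w-W_0\|\le B}\big|(F_\mu-F_{S_n})(w)-(F_\mu-F_{S_n})(W_0)\big|.
\end{equation}
\end{theorem}

\begin{remark}
Since $\rho_m\ge\max\{1,m\rho_n/n\}$ for $m\le n$, we have $\rho_n^{-1}\le\varepsilon_n\le\rho_n^{-1/2}$. So if $G,\beta,B$ are fixed and $N,d$ vary arbitrarily with $n$, then $\mathcal G_n\to0$ if and only if $\rho_n\to\infty$.
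\end{remark}

A gauge on finitely supported sequences defines a norm in every dimension. In the next theorem $\tau(k)$ denotes its common value in the dimensions $d\ge k$, and $\rho_\infty=\sum_{j\ge0}1/\tau(2^j)$.

\begin{theorem}\label{thm:criterion}
Fix such a gauge and let $G=\beta=B=1$. The following are equivalent. In (iii) and (iv), convergence is uniform over $d$ and over problems satisfying Assumption~\ref{as:hess}.
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{k\ge1}\frac1{k\,\tau(k)}=\infty$.
\item[(ii)] $\sup_d\mathcal G_n\to0$ as $n\to\infty$.
\item[(iii)] $\E\sup_{w\in W_0+\Ball}\|\nabla F_{S_n}(w)-\nabla F_\mu(w)\|\to0$.
\item[(iv)] For convex losses, the expected excess risk of the worst empirical risk minimizer over $W_0+\Ball$ tends to zero.
\end{enumerate}
If the series converges, then $\sup_d\mathcal G_n\asymp1/\rho_\infty$ for all large $n$.
\end{theorem}

\paragraph{Proof sketch} Complete proofs are in Appendices~\ref{app:meet}--\ref{app:crit}. \textbf{Step 1.} Theorem~\ref{thm:meet} bounds the number of points at which the losses can have well-separated gradients, and then well-separated values. This gives Theorem~\ref{thm:affine}. \textbf{Step 2.} Chaining the affine approximations gives the upper bound. \textbf{Step 3.} For the lower bound, we smooth a maximum of $2^m$ linear functions by penalizing the distances to several nested polytopes. An optimality condition forces the $j$-th penalty, apart from the last, to have Hessian of rank at most $2^j$. The total norm is then of order $\rho_m$.

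\paragraph{Technique novelty} Shifting a Gaussian measure and applying the pigeonhole principle is the standard proof of the dual Sudakov inequality \citep[Section 3.3]{lt}. Cancelling the linear term with opposite perturbations appears in \citet{zhang}, and Moreau envelopes and chaining are classical. The new ingredients are the iteration of the shift on shrinking subspaces, a single potential that controls values and gradients together (Lemma~\ref{lem:major}), and the smoothing in Step 3 (Lemma~\ref{lem:smooth}).

\section{Analysis}

\subsection{Algorithms with bounded updates}

The upper bound covers normalized and clipped (S)GD, and any other optimizer whose updates are clipped. The lower bound is not confined to artificial update rules.

\begin{proposition}\label{prop:ngd}
Let $d\ge2$. There are a problem satisfying Assumption~\ref{as:hess}, in general non-convex, and step sizes with $\eta_1+\eta_2=B$, for which two steps of normalized gradient descent, $u_t=-\nabla F_{S_n}(W_{t-1})/\|\nabla F_{S_n}(W_{t-1})\|$, have $\gen\ge c\beta B^2\varepsilon_n$.
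\end{proposition}

\subsection{$d$ dependence of the bound}

\begin{proposition}\label{prop:rates}
For $G=\beta=B=1$, the worst-case generalization error has the order listed in Table~\ref{tab:rates}, up to constants that depend only on $p$ or $\alpha$.
\end{proposition}

\begin{table}[h]
\centering
\caption{Worst-case error under constraints on the singular values of the Hessian. Here $r\in[d]$ and $\Lambda=\log_2(2d)$. In the last column $r$ is fixed.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|l|l|c}
\hline
&Constraint&Worst-case error&Dimension-free\\
\hline
1&$\lambda_1\le1$ and $\sum_k\lambda_k\le r$&$\min\{1,\sqrt{r/n}\}$&yes\\
2&Schatten $p$-norm $\le1$, $1<p\le\infty$&$\min\{1,\sqrt{d^{1-1/p}/n}\}$&no\\
3&$\lambda_k\le k^{-\alpha}$ for all $k$, $0\le\alpha<1$&$\min\{1,\sqrt{d^{1-\alpha}/n}\}$&no\\
4&$\sum_{j\le k}\lambda_j\le\sum_{j\le k}1/j$ for all $k$&$\min\Big\{\frac1{\log2n},\sqrt{\frac{\Lambda}{n\log2\Lambda}}\Big\}$&yes\\
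5&$\lambda_1+\dots+\lambda_r\le1$&$\frac1{\sqrt n}+\min\Big\{\frac1{\log2r},\sqrt{\frac d{rn\log2r}}\Big\}$&no\\
\hline
\end{tabular}
\end{table}

By rows 3 and 4, the decay $\lambda_k\le k^{-\alpha}$ gives dimension-free generalization exactly when $\alpha\ge1$. It gives a bounded trace only when $\alpha>1$.

\subsection{Compared with \citet{fu}}

Their surrogate bound has the form $O(1/(\sigma\sqrt n)+\sigma^2\tau(d))$ for bounded losses and constant budget. The best $\sigma$ gives $(\tau(d)/n)^{1/3}$, whereas the true order in rows 1--3 is $(\tau(d)/n)^{1/2}$ for $n\ge\tau(d)$. They also state an $n^{-1/2}$ rate when the total update has nonnegative conditional differential entropy. Since Gaussians maximize entropy at a given variance, that condition forces $B^2\ge d/(2\pi e)$. It therefore does not conflict with our lower bounds at fixed $B$.

\subsection{Compared with trace based methods}

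The rate in row 1 has the form of the leading term of \citet{zhang}, and we do not claim it as a contribution. It shows that any worst-case bound using only the top eigenvalue and the trace norm is trivial once their ratio reaches $n$. In row 4 this happens when $\log d\ge n$, yet the error there is of order $1/\log n$. So Theorem~\ref{thm:criterion} is out of reach of such bounds. Conversely, rows 2 and 3 show that for Schatten norms and slower power laws, the rest of the spectral information gives no improvement on the trace.

\section{Connection to practice}

Large language models are often scaled with $d$ proportional to $n$ \citep{hoffmann}, and measured Hessians have a few large eigenvalues and many small ones \citep{ghorbani}. If this tail is modelled by $\lambda_k\le k^{-\alpha}$ with $\alpha<1$, the worst-case error at a fixed budget is $\Theta(n^{-\alpha/2})$. Every exponent between $0$ and $1/2$ occurs, and $1/3$ corresponds to $\alpha=2/3$. This is a worst-case statement and not a prediction of measured test losses.

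Numerical studies often compute only the leading $r$ eigenvalues. By row 5, a bound on their sum leaves a worst-case error of order $1/\log r$ in high dimension, however large the sample is.

\section{Future work}

For a pointwise envelope on the eigenvalues, which need not define a convex set of matrices, our results give upper and lower bounds through enclosing and enclosed norm balls. These settle the dimension-free question for all power laws, but not for envelopes such as $(\log k)/k$. It would also be useful to have a version of Theorem~\ref{thm:affine} for higher derivatives.

\section{Limitation}

For a general norm, the two bounds in Theorem~\ref{thm:main} can differ by the factor $\log(2/\varepsilon_n)$, for example when $\tau(k)\asymp\sqrt{\log2k}$. We have not closed this gap. It affects neither Theorem~\ref{thm:criterion} nor Table~\ref{tab:rates}.

Assumption~\ref{as:hess} concerns all of $\R^d$, and deep networks need not satisfy it. It cannot simply be restricted to the ball that the algorithm explores. The smooth example of \citet{feldman} has a bounded Hessian of rank at most one almost everywhere in that ball, and it overfits with $d=O(n)$.

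\section{Conclusion}

Under a global norm bound on the Hessian, the numbers $\rho_m$ determine the worst-case generalization error of algorithms with bounded updates, up to a logarithm. The dimension can be removed exactly when $\sum_k1/(k\tau(k))$ diverges. This threshold lies strictly beyond the trace norm, and it is the same for convex and non-convex losses.

\appendix

\section{Proof of Theorem~\ref{thm:meet}}\label{app:meet}

\begin{lemma}\label{lem:major}
Let $q=(q_1,\dots,q_n)$, where $q_i\in C^2(\R^d)$, $N(\nabla^2q_i)\le\beta_i$, $\beta_i>0$ and $\frac1n\sum_i\beta_i^2\le1$. Put $e(x)=\big\|(\|\nabla q_i(x)\|^2/\beta_i)_{i}\big\|_n$. For every $\epsilon>0$ there is $\Psi\in C^2(\R^d)$ with $N(\nabla^2\Psi)\le16$ and
\[
\max\{\|q(x)\|_n,\,e(x)/6\}\le\Psi(x)\le\epsilon+\|q(x)\|_n+e(x)/2\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Let $h_i(x)=q_i(x)-\min_y\{q_i(y)+\beta_i\|y-x\|^2\}$. Since $|q_i(x+v)-q_i(x)-\ip{\nabla q_i(x)}v|\le\beta_i\|v\|^2/2$, optimizing over $v=y-x$ gives
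\begin{equation}\label{eq:h}
\frac{\|\nabla q_i\|^2}{6\beta_i}\le h_i\le\frac{\|\nabla q_i\|^2}{2\beta_i}.
\end{equation}
The minimized function is strongly convex. Its minimizer $y(x)$ solves $\nabla q_i(y)=2\beta_i(x-y)$ and is $C^1$ by the implicit function theorem. The minimum has gradient $\nabla q_i(y(x))$ and Hessian $H(I+H/(2\beta_i))^{-1}$, where $H=\nabla^2q_i(y(x))$. The singular values of this matrix are at most twice those of $H$. Hence $h_i\in C^2$ and $N(\nabla^2h_i)\le3\beta_i$. A nonnegative function with $3\beta_i$-Lipschitz gradient satisfies
\begin{equation}\label{eq:self}
\|\nabla h_i\|^2\le6\beta_ih_i .
\end{equation}

Set $\Psi=(\epsilon^2+\|q\|_n^2+\|h\|_n^2)^{1/2}$. The bounds on $\Psi$ follow from \eqref{eq:h}. Differentiating twice,
\[
\Psi\,\nabla^2\Psi=\frac1n\sum_i\big(q_i\nabla^2q_i+h_i\nabla^2h_i\big)
+\Big[\frac1n\sum_i\big(\nabla q_i\nabla q_i^{\top}+\nabla h_i\nabla h_i^{\top}\big)-\nabla\Psi\nabla\Psi^{\top}\Big].
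\]
The first term has norm at most $\frac1n\sum_i\beta_i(|q_i|+3h_i)\le4\Psi$. The bracket is positive semidefinite by Cauchy--Schwarz, because $\Psi\nabla\Psi=\frac1n\sum_i(q_i\nabla q_i+h_i\nabla h_i)$. Its norm is thus at most its trace. By \eqref{eq:h} and \eqref{eq:self}, the trace is at most $\frac{12}n\sum_i\beta_ih_i\le12\Psi$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Psi\in C^2(\R^d)$ satisfy $N(\nabla^2\Psi)\le1$. Let $g$ be a standard Gaussian vector on a subspace $E$ of dimension at most $k$. For all $x\in\R^d$, $\sigma>0$ and $w\in E\cap\Ball$,
\[
\Pb\big\{\Psi(x+\sigma(g-w))\le\Psi(x)+16\sigma^2\tau(k)\big\}\ge\tfrac1{64}.
\]
\end{lemma}

\begin{proof}
Let $q(y)=\frac12(\Psi(x+y)+\Psi(x-y))-\Psi(x)$. Then $q(0)=0$, $\nabla q(0)=0$ and $N(\nabla^2q)\le1$. Lemma~\ref{lem:major} with $n=1$ gives $\widetilde\Psi\ge|q|$ with $\widetilde\Psi(0)\le\epsilon$ and $N(\nabla^2\widetilde\Psi)\le16$. If $P$ is the projection onto $E$, then $\Tr(PH)\le\tau(k)N(H)$ for symmetric $H$. The heat equation yields
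\[
\E|q(\sigma g)|\le\E\widetilde\Psi(\sigma g)=\widetilde\Psi(0)+\frac12\int_0^{\sigma^2}\E\Tr\big(P\nabla^2\widetilde\Psi(\sqrt s\,g)\big)\,ds\le\epsilon+8\sigma^2\tau(k).
\]
Let $\epsilon\to0$. By Markov's inequality, $q(\sigma g)\le16\sigma^2\tau(k)$ with probability at least $1/2$. On this event at least one of $g$ and $-g$ belongs to
\[
U=\{y\in E:\Psi(x+\sigma y)\le\Psi(x)+16\sigma^2\tau(k)\}.
\]
By symmetry, $\Pb(g\in U)\ge1/4$. A change of variables and Cauchy--Schwarz now give
\[
\tfrac14\le\E\big[\mathbf 1\{g-w\in U\}\,e^{\ip wg-\|w\|^2/2}\big]\le\Pb(g-w\in U)^{1/2}e^{1/2}.
\]
Hence $\Pb(g-w\in U)\ge1/(16e)\ge1/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meet}]
Put
\[
k_j=2\cdot64^j,\qquad R=\sum_{j=1}^m\frac1{\tau(k_j)},\qquad \sigma_j=\frac1{R\,\tau(k_j)},\qquad t_j=\sum_{i=1}^j\sigma_i,
\]
so that $t_0=0$ and $t_m=1$. We construct index sets $I_m\supset\dots\supset I_0$ with $|I_j|=k_j$, and points $y_j$, such that
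\begin{equation}\label{eq:ind}
\Psi_a(t_jw_a+y_j)\le\Psi_a(w_a)+16\sum_{i=j+1}^m\sigma_i^2\tau(k_i)\qquad\text{for all }a\in I_j.
\end{equation}
Start with $I_m=[k_m]$ and $y_m=0$. Given $I_j$ and $y_j$ with $j\ge1$, let $g$ be standard Gaussian on the span of $\{w_a:a\in I_j\}$, and set $y_{j-1}=y_j+\sigma_jg$. Then
\[
t_{j-1}w_a+y_{j-1}=(t_jw_a+y_j)+\sigma_j(g-w_a).
\]
By Lemma~\ref{lem:step}, for each $a\in I_j$ this move increases $\Psi_a$ by at most $16\sigma_j^2\tau(k_j)$ with probability at least $1/64$. Some value of $g$ therefore works for at least $k_j/64=k_{j-1}$ indices. Fix that value and let $I_{j-1}$ consist of $k_{j-1}$ of these indices. This proves \eqref{eq:ind}.

At $j=0$ two indices remain, both at the point $x=y_0$, and the error in \eqref{eq:ind} is $16/R$. Since $\tau(k)/k$ is nonincreasing, $\tau(k_j)\le128\,\tau(2^i)$ for $6j-6\le i\le6j-1$. Hence $\rho_m\le\rho_{6m}\le768R$, which completes the proof.
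\end{proof}

\section{Proof of Theorem~\ref{thm:affine}}

Let $k=2\cdot64^m$. On $\R^d$ define
\[
\kappa(w,w')=\Big(\frac1n\sum_i\frac{\|\nabla f_i(w)-\nabla f_i(w')\|^4}{\beta_i^2}\Big)^{1/4}.
\]
This is a pseudometric by Minkowski's inequality. By Cauchy--Schwarz,
\begin{equation}\label{eq:kappa}
\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le\kappa(w,w')^2.
\end{equation}

\paragraph{Gradients} Take any $w_1,\dots,w_k\in\Ball$. For each $a$, apply Lemma~\ref{lem:major} with $\epsilon=1/\rho_m$ to
\[
q_i(x)=f_i(x)-f_i(w_a)-\ip{\nabla f_i(w_a)}{x-w_a}.
\]
The resulting $\Psi_a$ satisfies $\Psi_a(w_a)\le1/\rho_m$ and $\Psi_a(x)\ge\kappa(x,w_a)^2/6$. Theorem~\ref{thm:meet}, applied to the functions $\Psi_a/16$, gives $a\ne b$ and $x$ such that $\kappa(x,w_a)^2$ and $\kappa(x,w_b)^2$ are at most $C/\rho_m$. So $\kappa(w_a,w_b)^2\le C_1/\rho_m$ for an absolute constant $C_1$.

Every subset of $\Ball$ with pairwise $\kappa^2>C_1/\rho_m$ thus has fewer than $k$ points. Taking a maximal one, we cover $\Ball$ by fewer than $k$ cells $V_v=\{w\in\Ball:\kappa(w,v)^2\le C_1/\rho_m\}$.

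\paragraph{Values} Fix a cell $V_v$ and put $\widetilde F(x)=(f_i(x)-\ip{\nabla f_i(v)}x)_i$. Take any $w_1,\dots,w_k\in V_v$, and apply Lemma~\ref{lem:major} with $\epsilon=1/\rho_m$ to $q=\widetilde F-\widetilde F(w_a)$. Here $e(w_a)=\kappa(w_a,v)^2$, so
\[
\Psi_a(w_a)\le C/\rho_m,\qquad \Psi_a(x)\ge\|\widetilde F(x)-\widetilde F(w_a)\|_n .
\]
Theorem~\ref{thm:meet} and the triangle inequality give $a\ne b$ with $\|\widetilde F(w_a)-\widetilde F(w_b)\|_n\le C_2/\rho_m$. As before, there are fewer than $k$ points $v'\in V_v$ such that every $w\in V_v$ has $\|\widetilde F(w)-\widetilde F(v')\|_n\le C_2/\rho_m$ for one of them.

For each pair $(v,v')$ let $A(x)=\widetilde F(v')+(\ip{\nabla f_i(v)}x)_i$. Then $F(w)-A(w)=\widetilde F(w)-\widetilde F(v')$, which gives the first inequality of the theorem. The second follows from \eqref{eq:kappa}. The number of maps is at most $k^2\le2^{14m}$. \qed

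\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

We use a standard consequence of Gaussian concentration \citep{lt}. If $X_1,\dots,X_M$ are $s$-Lipschitz functions of a standard Gaussian vector, then
\begin{equation}\label{eq:max}
\E\max_jX_j\le\max_j\E X_j+Cs\sqrt{\log M}.
\end{equation}

Since $W_0$ is independent of the data, $\E(F_\mu-F_{S_n})(W_0)=0$. Also $\|W_T-W_0\|\le B$. So $|\gen|$ is at most \eqref{eq:unif}. By symmetrization, and because the process vanishes at $W_0$, the quantity \eqref{eq:unif} is at most
\[
C\,\E\sup_{w\in\Ball}\frac1n\sum_ig_i\big(f(W_0+Bw,z_i)-f(W_0,z_i)\big),
\]
where $g$ is an independent standard Gaussian vector in $\R^n$. We may assume $\beta(z)>0$, by increasing it slightly. Put $\hat\beta=\|(\beta(z_i))_i\|_n$ and define $f_i$ by
\[
f(W_0+Bw,z_i)-f(W_0,z_i)=B\ip{\nabla f(W_0,z_i)}w+\hat\beta B^2f_i(w).
\]
The linear terms contribute at most $CGB/\sqrt n$, and $\E\hat\beta\le\beta$. The map $F=(f_i)_i$ satisfies the hypotheses of Theorem~\ref{thm:affine}, with $f_i(0)=0$ and $\nabla f_i(0)=0$. It remains to prove, for fixed $W_0$ and data, that
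\begin{equation}\label{eq:width}
\E_g\sup_{w\in\Ball}\ip g{F(w)}_n\le C\Gamma_n .
\end{equation}

Let $\ell_*=\lfloor\log_2n\rfloor$. For $w\in\Ball$ and $0\le\ell\le\ell_*$, choose $A_w^\ell\in\mathcal A_{2^\ell}$ as in Theorem~\ref{thm:affine}, and put $A_w^{-1}=0$. Note that $\|F(w)\|_n\le1/2$, $\frac1n\sum_i\|\nabla f_i(w)\|^2\le1$ and $\rho_{2m}\le2\rho_m$. So for every $\ell\ge0$ the affine map $D=A^\ell_w-A_w^{\ell-1}$ satisfies
\[
\|D(w)\|_n\le\delta_\ell,\qquad\frac1n\sum_i\|\nabla D_i\|^2\le\delta_\ell,\qquad\text{where }\delta_\ell=C/\rho_{2^\ell}.
\]
At most $e^{C2^\ell}$ maps $D$ occur at level $\ell$. For each of them let
\[
X_D=\sup\{\ip g{D(x)}_n:x\in\Ball,\ \|D(x)\|_n\le\delta_\ell\}.
\]
This is a $(\delta_\ell/\sqrt n)$-Lipschitz function of $g$. Since $D$ is affine,
\[
\E X_D\le\E\ip g{D(0)}_n+\E\Big\|\frac1n\sum_ig_i\nabla D_i\Big\|\le\sqrt{\delta_\ell/n}.
\]
By \eqref{eq:max} and the inequality $2\sqrt{\delta_\ell}\le2^{\ell/2}\delta_\ell+2^{-\ell/2}$,
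\[
\E\max_DX_D\le C\delta_\ell\sqrt{2^\ell/n}+2^{-\ell/2}/\sqrt n .
\]
The remainder $F(w)-A_w^{\ell_*}(w)$ contributes at most $\delta_{\ell_*}\E\|g\|_n\le\sqrt2\,\delta_{\ell_*}\sqrt{2^{\ell_*}/n}$. Summing over $\ell$ and using $\Gamma_n\ge n^{-1/2}$ proves \eqref{eq:width}.

Finally, $\rho_m\ge1$, so the terms of $\Gamma_n$ with $\sqrt{2^\ell/n}\le\varepsilon_n$ sum to at most $C\varepsilon_n$. There are at most $1+2\log_2(1/\varepsilon_n)$ other terms, each at most $\varepsilon_n$. Hence $\Gamma_n\le C\varepsilon_n\log(2/\varepsilon_n)$. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

In the next two lemmas $m\ge1$, $d\ge256m$ and $k_*=\lfloor d/(256m)\rfloor$.

\begin{lemma}\label{lem:code}
There are unit vectors $v_a\in\R^d$, $a\in[2^m]$, such that $\ip{v_a}{v_b}\le1/8$ for $a\ne b$, and $\|\sum_{a\in I}v_a\|^2\le4|I|$ whenever $|I|\le k_*$.
\end{lemma}

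\begin{proof}
Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $\frac124^me^{-d/128}<\frac12$. For a nonempty set $I$, the variable $d\|\sum_{a\in I}v_a\|^2/|I|$ is a sum of $d$ independent copies of $X^2$, where $X$ is $1$-sub-Gaussian and hence $\E e^{X^2/4}\le\sqrt2$. It exceeds $4d$ with probability at most $2^{d/2}e^{-d}\le e^{-d/2}$. There are at most $2^{mk_*}\le2^{d/256}$ such sets, so the second property also fails with probability less than $\frac12$.
\end{proof}

\begin{lemma}\label{lem:smooth}
There is $\delta\ge c/\rho_m$ with the following property. For every $z\subseteq[2^m]$ there is a smooth convex function $f(\cdot,z)\ge0$ on $\R^d$ that vanishes on $\frac18\Ball$ and satisfies
\[
N(\nabla^2f(w,z))\le1\quad\text{for all }w\in\R^d,\qquad f(v_a,z)=\delta\,\mathbf 1\{a\in z\}\quad\text{for all }a .
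\]
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $J=\min\{m,\lfloor\log_2k_*\rfloor\}$. For $0\le j\le J$ define
\[
b_j=\frac1{16\rho_m\,\tau(2^{\lfloor j/2\rfloor})}\quad(j<J),\qquad b_J=\frac18,\qquad
s_j=\frac12-\sum_{i=0}^jb_i,\qquad \gamma_j=\frac{16}{2^jb_j}.
\]
Since $\sum_{j<J}b_j\le1/8$, all $s_j$ lie in $[\frac14,\frac12]$. For $s>0$ let
\[
K_s=\{y:\ip{v_a}y\le s\text{ for all }a\in z\},\qquad Q(w,s)=\tfrac12\operatorname{dist}(w,K_s)^2 .
\]
The function $Q$ is jointly convex, and nonincreasing in $s$. Hence
\begin{equation}\label{eq:q}
q(w)=\min_{t\ge0}\Big\{t+\sum_{j=0}^J\gamma_jQ(w,t+s_j)\Big\}
\end{equation}
is convex and nonnegative, and it vanishes on $K_{1/4}$.

\textbf{Hessian.} Fix $w$ and a minimizer $t$ in \eqref{eq:q}. Let $y_j$ be the projection of $w$ onto $K_{t+s_j}$. Let $p_j$ be the number of constraints active at $y_j$, and $\Pi_j$ the projection onto the span of their normals.

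Keeping $t$ and the $y_j$ fixed bounds $q(w+h)-q(w)$ by a linear function of $h$ plus $\frac12\sum_j\gamma_j\|h\|^2$. This holds at every $w$ and $q$ is convex, so $q$ has a Lipschitz gradient. For small $h$, the point $y_j+(I-\Pi_j)h$ stays in $K_{t+s_j}$, and therefore
\[
q(w+h)\le t+\tfrac12\sum_j\gamma_j\|w-y_j+\Pi_jh\|^2,
\]
with equality at $h=0$. Wherever $\nabla q$ is differentiable, which is almost everywhere, it follows that
\begin{equation}\label{eq:hess}
0\preceq\nabla^2q(w)\preceq\sum_{j=0}^J\gamma_j\Pi_j .
\end{equation}

\textbf{Ranks.} Let $\nu_j\ge0$ be minus the right derivative of $Q(w,\cdot)$ at $t+s_j$. Optimality of $t$ gives $\sum_j\gamma_j\nu_j\le1$. For $j<J$ we have $s_j-s_{j+1}=b_{j+1}$ and $y_{j+1}\in K_{t+s_j}$. Convexity in $s$ and the projection inequality give
\[
\nu_{j+1}b_{j+1}\ge Q(w,t+s_{j+1})-Q(w,t+s_j)\ge\tfrac12\|y_j-y_{j+1}\|^2 .
\]
Choose a set $I$ of $k=\min\{p_j,k_*\}$ constraints active at $y_j$. By Lemma~\ref{lem:code},
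\[
kb_{j+1}\le\Big\langle\sum_{a\in I}v_a,\ y_j-y_{j+1}\Big\rangle\le2\sqrt k\,\|y_j-y_{j+1}\| .
\]
Thus $\nu_{j+1}\ge kb_{j+1}/8$, that is, $\gamma_{j+1}\nu_{j+1}\ge2^{-j}\min\{p_j,k_*\}$. In particular $\min\{p_j,k_*\}\le2^j<k_*$, so the minimum equals $p_j$. We conclude that
\begin{equation}\label{eq:rank}
\sum_{j<J}2^{-j}p_j\le1 .
\end{equation}

\textbf{Norm.} For $j<J$ put $i=\lfloor j/2\rfloor$. Considering separately ranks below and above $2^i$, we get $N(\Pi_j)\le(2^i+p_j)/\tau(2^i)$. By \eqref{eq:rank},
\[
\sum_{j<J}\gamma_jN(\Pi_j)\le256\rho_m\sum_{j<J}\big(2^{-j/2}+2^{-j}p_j\big)\le C\rho_m .
\]
The last coefficient is $\gamma_J=128\cdot2^{-J}$. If $J=m$, then $\Pi_J$ has rank at most $2^m$, so $\gamma_JN(\Pi_J)\le128\le128\rho_m$. Otherwise $2^J>d/(512m)$, and $N(\Pi_J)\le d/\tau(d)$ gives $\gamma_JN(\Pi_J)\le Cm/\tau(d)\le C\rho_m$. By \eqref{eq:hess}, $N(\nabla^2q)\le C_3\rho_m$ almost everywhere, for an absolute constant $C_3$.

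\textbf{Values.} Let $\|h\|\le1/8$. If $a\notin z$, then $v_a+h\in K_{1/4}$, so $q(v_a+h)=0$. Now let $a\in z$ and $s\ge1/4$. The projection of $v_a+h$ onto the half-space $\{\ip{v_a}\cdot\le s\}$ is $\theta v_a+h$ for some $\theta\in[0,1]$. This point satisfies all the other constraints of $K_s$. Hence $q(v_a+h)=\psi(\ip{v_a}h)$, where
\[
\psi(r)=\min_{t\ge0}\Big\{t+\tfrac12\sum_j\gamma_j(1+r-t-s_j)_+^2\Big\}.
\]
The function $\psi$ is convex and does not depend on $a$ or $z$. Since $s_0\le1/2$ and $\gamma_0\ge128$, we have $\psi(0)\ge1/4$.

Let $\xi$ have a smooth radial density supported in $\frac18\Ball$, and set $f(w,z)=\E q(w+\xi)/(C_3\rho_m)$. This function is smooth, convex and nonnegative. It has $N(\nabla^2f)\le1$, because $\nabla q$ is Lipschitz and $N$ is convex. It vanishes on $\frac18\Ball$, because $\frac14\Ball\subseteq K_{1/4}$, and at $v_a$ for $a\notin z$. For $a\in z$ its value at $v_a$ is $\delta=\E\psi(\xi_1)/(C_3\rho_m)$, and Jensen's inequality gives $\delta\ge1/(4C_3\rho_m)$.
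\end{proof}

\begin{proof}[Proof of the lower bound]
It suffices to attain the two terms on separate problems. We take $W_0=0$; any point of $B\Ball$ can then be reached within the budget. We use the standard binomial estimate that $\E\max_aX_a\ge c\sqrt{mn}$ when $X_1,\dots,X_{2^m}$ are independent sums of $n$ uniform signs and $1\le m\le n$.

For the first term, let $f(w,z)=Gzw_1$ with $z$ a uniform sign. Choosing between $\pm Be_1$ by empirical risk gives $\gen\ge cGB/\sqrt n$. For the second term, rescale so that $\beta=B=1$.

Suppose $d\ge256$ and put $m_0=\lfloor d/256\rfloor$. For $m\le\min\{m_0,n\}$, use the loss of Lemma~\ref{lem:smooth} with $z$ a uniformly random subset of $[2^m]$. Output the $v_a$ whose index belongs to the fewest of $z_1,\dots,z_n$, breaking ties by index. The counts are independent binomial variables, so
\[
\gen=\delta\,\E\max_a\Big(\frac12-\frac1n\sum_i\mathbf 1\{a\in z_i\}\Big)\ge c\,\frac{\sqrt{m/n}}{\rho_m}.
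\]
Values $m>m_0$ change $\varepsilon_n$ by at most a constant factor. Indeed, $1/\tau(2^j)\le\max\{1,d2^{-j}\}/\tau(d)$ gives $\rho_{m_0}\le3d/\tau(d)$. So for $m>m_0$,
\[
\frac{\sqrt m}{\rho_m}\le\frac{\tau(d)}{\sqrt m}\le\frac{16\tau(d)}{\sqrt d}\le C\frac{\sqrt{m_0}}{\rho_{m_0}}.
\]

If $d<256$, then $\rho_m\ge m/256$ and $\varepsilon_n\le256/\sqrt n$. Let $z$ be uniform on $\{0,1\}$ and let $f(w,z)=z\chi(w_1)$, where $\chi$ is smooth, vanishes on $(-\infty,\frac18]$, and satisfies $0\le\chi''\le1$ and $\chi(1)\ge\frac14$. Output $e_1$ if the sample mean is below $\frac12$, and $-e_1$ otherwise. Then $\gen\ge c/\sqrt n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:crit}

By Cauchy condensation, (i) is equivalent to $\rho_\infty=\infty$. Write $\bar\rho_m$ for the partial sums of the series $\rho_\infty$. In dimension $d$ we have $\rho_m\ge\bar\rho_m$, with equality if $d\ge2^m$.

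\emph{(i) implies (iii).} Symmetrize and normalize as in Appendix~\ref{app:upper}. The expectation in (iii) is at most $C/\sqrt n$ plus a constant times the largest possible value of
\[
\E_g\sup_{w\in\Ball}\Big\|\frac1n\sum_ig_i\nabla f_i(w)\Big\| .
\]
Replace $\nabla f_i(w)$ by $\nabla A_i$, with $A\in\mathcal A_m$ from Theorem~\ref{thm:affine}. By Cauchy--Schwarz this costs at most $C/\sqrt{\rho_m}$. Every $A$ that is used has $\frac1n\sum_i\|\nabla A_i\|^2\le C$. So $\|\frac1n\sum_ig_i\nabla A_i\|$ has mean and Lipschitz constant at most $C/\sqrt n$. By \eqref{eq:max}, the expectation in (iii) is at most $C(\sqrt{m/n}+\bar\rho_m^{-1/2})$. Let $n\to\infty$ and then $m\to\infty$.

\emph{(iii) implies (ii) and (iv).} Integration along segments bounds \eqref{eq:unif} by the expectation in (iii). The generalization error is at most \eqref{eq:unif}, and the expected excess risk of an empirical risk minimizer is at most twice \eqref{eq:unif}.

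\emph{If (i) fails, so do (ii) and (iv).} Take $m=n$ and $d=256\cdot2^n$ in Lemma~\ref{lem:smooth}, with $z$ uniform and $W_0=0$. With probability $1-(1-2^{-n})^{2^n}\ge1/2$, some index $a$ belongs to none of the $z_i$. Output $v_a$ in that case and $0$ otherwise. The output always has empirical risk $0$, so it is an empirical risk minimizer. Since $F_\mu(v_a)=\delta/2$ and $F_\mu(0)=0$, both the generalization error and the expected excess risk are at least $\delta/4\ge c/\rho_\infty$.

Finally, splitting the sum at $2^\ell=m$ gives $\Gamma_n\le C(\sqrt{m/n}+1/\bar\rho_m)$ for all $m$ and $d$. If $\rho_\infty<\infty$, choose $m$ with $\bar\rho_m\ge\rho_\infty/2$. Theorem~\ref{thm:main} then gives $\sup_d\mathcal G_n\le C/\rho_\infty$ for all large $n$. \qed

\section{Proof of Proposition~\ref{prop:ngd}}

Rescale so that $\beta=B=1$. Appendix~\ref{app:lower} attains $\gen\ge c\varepsilon_n$ with a finite data space, a loss $f$ that vanishes on $\frac18\Ball$, and an output $v(S)$ that is a unit vector depending only on the empirical measure of $S=S_n$.

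Choose real numbers $r_z$ that are linearly independent over $\mathbb Q$. Put $\zeta_z=e_1+r_ze_2$ and $\zeta_S=\frac1n\sum_i\zeta_{z_i}$. For $0<\eta<1/8$, distinct empirical measures give distinct points $x_S=-\eta\zeta_S/\|\zeta_S\|$. There are finitely many of these points. So some smooth compactly supported function $b$ vanishes near $0$ and has $\nabla b(x_S)=-\zeta_S-v(S)$ for all $S$. For small $\epsilon>0$ the loss
\[
\tfrac12f(w,z)+\epsilon\big(\ip{\zeta_z}w+b(w)\big)
\]
satisfies Assumption~\ref{as:hess}. Its empirical gradient is $\epsilon\zeta_S$ at $0$ and $-\epsilon v(S)$ at $x_S$. With $W_0=0$, $\eta_1=\eta$ and $\eta_2=1-\eta$, normalized gradient descent gives $W_1=x_S$ and $W_2=x_S+(1-\eta)v(S)$. Taking $\eta$ small and then $\epsilon$ small, its generalization error is arbitrarily close to half that of $v(S)$ on $f$. \qed

\section{Proof of Proposition~\ref{prop:rates}}

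\emph{Rows 1 and 2.} For $k\le d$ we have $\tau(k)=\min\{k,r\}$ and $\tau(k)=k^{1-1/p}$ respectively. In both cases $\rho_m\asymp1+m/\tau(d)$. Along powers of two, $\sqrt m/\rho_m$ grows geometrically until $m\asymp\tau(d)$ and then decays geometrically, up to constants. Hence $\varepsilon_n\asymp\Gamma_n\asymp\min\{1,\sqrt{\tau(d)/n}\}$.

\emph{Row 3.} The constraint set contains the unit ball of the Schatten norm with $p=1/\alpha$, which gives the lower bound. It is contained in the unit ball of the norm $\max_k\sum_{j\le k}\lambda_j/\sum_{j\le k}j^{-\alpha}$. This norm has $\tau(k)=\sum_{j\le k}j^{-\alpha}\asymp k^{1-\alpha}$ for $k\le d$, so the previous computation gives the upper bound.

\emph{Row 4.} Here $\tau(2^j)\asymp\min\{j+1,\Lambda\}$. Thus $\rho_m\asymp\log2m$ for $m\le\Lambda\log2\Lambda$, and $\rho_m\asymp m/\Lambda$ beyond that point. Both $\varepsilon_n$ and $\Gamma_n$ are comparable to the term at $m\asymp\min\{n,\Lambda\log2\Lambda\}$.

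\emph{Row 5.} Here $\tau(k)=\max\{1,k/r\}$ for $k\le d$, so $\rho_m\asymp\min\{m,\log2r\}+mr/d$. Along powers of two, $\sqrt m/\rho_m$ decays geometrically until $m\asymp\log2r$, grows geometrically until $m\asymp(d/r)\log2r$, and then decays geometrically again. Both $\varepsilon_n$ and $\Gamma_n$ are comparable to the sum of the terms at $m=1$ and at $m\asymp\min\{n,(d/r)\log2r\}$. \qed

\end{document}
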